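# A short proof of the conditions for asymmetric tree correlation testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Maier and Massoulié characterized when two asymmetrically correlated Galton–Watson trees can be told apart from independent ones by a one-sided test. We give a short, self-contained proof of this characterization. It rests on one inequality at the root and one induction on an exponential moment, and needs no exact formula for the likelihood ratio.**

**The last of their four conditions is false as printed, because the martingale limit of the intersection tree is missing from it. We prove the theorem with this factor restored. We then show that the correction is necessary and optimal by computing the exact growth rate.**

***Index Terms*—tree correlation testing, Galton–Watson trees, likelihood ratio, graph alignment**

## I. Introduction

Given two random rooted trees, the tree correlation testing problem asks whether they were sampled independently or grown around a common subtree. It arises in the alignment of sparse random graphs, where the neighborhoods of matching nodes look like correlated Galton–Watson trees [3].

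The likelihood ratio $L_d$ of this problem at depth $d$ was studied in [2] and [4]. For trees of equal mean degree, Ganassali, Lelarge and Massoulié [2] showed that one-sided testability, unbounded Kullback–Leibler divergence and doubly exponential growth of $L_d$ go together. Maier and Massoulié [1, Theorem 1] carried this over to unequal degrees, and theirs is the theorem considered here. The threshold for testability at large degree was located in [5] and, for asymmetric trees, in [6], the extended version of [1]. Recent algorithms built on these tests include [7] and [8].

### A. Goal: A short proof

The proof in [1] follows [2] and imports several steps from it. It derives a recursive formula for $L_d$ and expands it into a sum over tree embeddings. The remaining work consists of three arguments, each of which we replace.

1) *Growth of $L_d$.* A lower bound is split into two products, one handled by a law of large numbers and the other by a variance computation across generations. We use a single induction on the depth (Proposition 1).

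2) *Supercriticality of the intersection tree.* This is obtained from the martingale property of $L_d$, a fixed point equation for the mean of its limit, Scheffé's lemma and uniform integrability. We only use that the two trees are independent given their intersection.

3) *Likelihood ratio tests.* These are obtained from the Neyman–Pearson lemma, with a separate treatment of ties. Our order of implications makes this step unnecessary.

Several ingredients are borrowed. The idea of bounding $L_d$ from below by the true matching, starting from a depth where the divergence is large, comes from [1], [2]. The description of the trees by Poisson multiplicities is that of [5], and the data processing step in $(i)\Rightarrow(iii)$ is [5, Lemma 1.1]. In the symmetric case, the weight $R$ of Lemma 1 is the coefficient of one term of [4, Eq. (11)]. The use of a small exponential moment is Chernoff's method [9].

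### B. A correction to the statement

Condition (iv) of [1, Theorem 1] bounds the growth rate of $\log L_d$ from below by a deterministic constant $C>0$, with probability at least the survival probability of the intersection tree. Section IV shows that this never holds, although conditions (i)–(iii) can. The literal statement therefore cannot be proved.

The correct lower bound is $Cw$, where $w$ is the martingale limit of the intersection tree. The argument in [1] does arrive at a bound proportional to $w$, and the factor is lost in its concluding step. We prove the theorem with $Cw$, for all parameters. Our comments on the printed statement refer to [1] only. In particular, the formulation in [2] is not affected.

### C. Notations

- $\mathrm{GW}_m$ is the law of a Galton–Watson tree with $\mathrm{Poi}(m)$ offspring, and $t_d$ is the tree $t$ cut at depth $d$.
- $\mathcal X_d$ is the countable set of finite unlabeled rooted trees of depth at most $d$. We identify a tree in $\mathcal X_{d+1}$ with the multiset of elements of $\mathcal X_d$ carried by its root's children.
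- For a finite multiset $x$, we write $|x|$ for its size and $x!$ for the product of the factorials of its multiplicities. For a function $p$, we set $p^x:=\prod_{u\in x}p(u)$, with repetitions. We use $0^0=1$.

Besides basic probability, we use the data processing inequality [11] and the following textbook fact [10, Ch. I]. The extinction probability $q$ of $\mathrm{GW}_m$ satisfies $q<1$ if and only if $m>1$, and the only fixed points of $x\mapsto e^{m(x-1)}$ in $[0,1]$ are $q$ and $1$.

## II. The tree testing problem

Fix $\lambda>0$ and $s,s'\in(0,1]$, and set
$$\mu:=\lambda ss',\qquad \nu:=\lambda s(1-s'),\qquad \nu':=\lambda s'(1-s).$$

*a) Independent model $\mathbb P_0$:* The trees $t\sim\mathrm{GW}_{\lambda s}$ and $t'\sim\mathrm{GW}_{\lambda s'}$ are independent.

*b) Correlated model $\mathbb P_1$:* Draw an intersection tree $\tau^*\sim\mathrm{GW}_\mu$. To form $t$, give each node of $\tau^*$ a $\mathrm{Poi}(\nu)$ number of extra children, each carrying a $\mathrm{GW}_{\lambda s}$ tree. To form $t'$, start again from $\tau^*$ and use $\mathrm{Poi}(\nu')$ and $\mathrm{GW}_{\lambda s'}$. All draws are independent.

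The trees are observed without labels, which is equivalent to observing them with uniformly random labels. The construction of $\mathbb P_1$ has two immediate properties.

**(P1)** The root has $K\sim\mathrm{Poi}(\mu)$ children in $\tau^*$, $N\sim\mathrm{Poi}(\nu)$ extra children in $t$, and $N'\sim\mathrm{Poi}(\nu')$ extra children in $t'$. These numbers are independent. Given them, the $K$ shared children carry copies of the triple $(\tau^*,t,t')$ and the extra children carry their Galton–Watson trees, all independently. A superscript $(i)$ denotes a quantity evaluated on the $i$-th copy.

**(P2)** The trees $t,t'$ are independent given $\tau^*$, and $t_d,t'_d$ are independent given $\tau_d^*$. Since $\mu+\nu=\lambda s$ and $\mu+\nu'=\lambda s'$, each of $t,t'$ has the same marginal law as under $\mathbb P_0$.

**Definition 1.** A *one-sided test* is a sequence of maps $\mathcal T_d:\mathcal X_d\times\mathcal X_d\to\{0,1\}$ such that
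$$\mathbb P_0\big(\mathcal T_d(t_d,t'_d)=1\big)\to0\quad\text{and}\quad\liminf_{d\to\infty}\mathbb P_1\big(\mathcal T_d(t_d,t'_d)=1\big)>0 .$$

## III. Conditions for one-sided testability

Let $\mathbb P_{i,d}$ be the law of $(t_d,t'_d)$ under $\mathbb P_i$. The law $\mathbb P_{0,d}$ charges every pair of trees in $\mathcal X_d$, so we can set
$$L_d:=\frac{\mathbb P_{1,d}(t_d,t'_d)}{\mathbb P_{0,d}(t_d,t'_d)},\qquad \mathrm{KL}_d:=\mathbb E_1[\log L_d],\qquad \Lambda:=\liminf_{d\to\infty}\mu^{-d}\log L_d .$$
Like any likelihood ratio, $L_d$ is $\mathbb P_1$-almost surely positive and satisfies
$$\mathbb E_0[L_d]=1,\qquad \mathbb E_1[1/L_d]\le1. \tag{1}$$
By data processing, $\mathrm{KL}_d$ is nondecreasing. Its limit is denoted by $\mathrm{KL}_\infty$.

Let $q$ be the extinction probability of $\tau^*$ and $Z_d$ the size of its $d$-th generation. The nonnegative martingale $w_d:=\mu^{-d}Z_d$ has a finite almost sure limit $w$.

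**Theorem 1** ([1], with (iv) corrected). *For all $\lambda>0$ and $s,s'\in(0,1]$, the following are equivalent:*

*(i) A one-sided test exists.*

*(ii) There is a sequence $a_d\to\infty$ with $\mathbb P_0(L_d>a_d)\to0$ and $\liminf_d\mathbb P_1(L_d>a_d)>0$.*

*(iii) $\mu>1$ and $\mathrm{KL}_\infty=\infty$.*

*(iv) $\mu>1$ and, for some constant $C=C(\lambda,s,s')>0$,*
$$\mathbb P_1\Big(\liminf_{d\to\infty}\mu^{-d}\log L_d\ \ge\ Cw\ >\ 0\Big)\ \ge\ 1-q .$$

We first bound $L_d$ from below and then prove the theorem.

### A. Properties of the likelihood ratio

Define
$$R:=e^{\mu}\lambda^{-K}(1-s')^{N}(1-s)^{N'},\qquad h:=-\mathbb E_1[\log R].$$
If $s'=1$ then $N=0$ and the corresponding factor equals $1$, and likewise if $s=1$. Thus $\log R$ is an affine function of independent Poisson variables. In particular, $h$ and $\mathbb E_1[1/R]$ are finite.

**Lemma 1.** *For every $d\geq 0$, $\mathbb P_1$-almost surely,*
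$$L_{d+1}\ \ge\ R\,\prod_{i=1}^K L_d^{(i)} .$$

*Proof.* A $\mathrm{Poi}(m)$ number of independent samples from a discrete law $p$ forms the multiset $x$ with probability $e^{-m}m^{|x|}p^x/x!$.

Let $g,g'$ be the laws of $t_d,t'_d$. Cut the subtrees carried by the root's children at depth $d$. Let $M$ be the multiset of the $K$ pairs of trees at the shared children, and let $U,U'$ be the multisets of trees at the extra children. Then $x:=t_{d+1}$ consists of $U$ and the first coordinates of $M$, while $x':=t'_{d+1}$ consists of $U'$ and the second coordinates of $M$. As $(M,U,U')$ determines $(x,x')$, property (P1) gives
$$\mathbb P_{1,d+1}(x,x')\ \ge\ e^{-\mu-\nu-\nu'}\,\mu^K\nu^N(\nu')^{N'}\ \frac{(\mathbb P_{1,d})^M\,g^U\,(g')^{U'}}{M!\,U!\,U'!}.$$
Under the independent model,
$$\mathbb P_{0,d+1}(x,x')\ =\ e^{-\lambda s-\lambda s'}(\lambda s)^{K+N}(\lambda s')^{K+N'}\ \frac{(\mathbb P_{0,d})^M\,g^U\,(g')^{U'}}{x!\,x'!}.$$
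Since $(m+n)!\ge m!\,n!$, we have $x!\ge M!\,U!$ and $x'!\ge U'!$. Dividing the two displays proves the claim. □

The next proposition is the core of the proof. Starting from depth $k$, it credits $a$ to each node in generation $d$ of $\tau^*$ and charges $b$ to each earlier node. It says that $\log L_{k+d}$ rarely falls far below the resulting total.

**Proposition 1.** *Fix an integer $k\ge0$ and real numbers $a<\mathrm{KL}_k$ and $b>h$. Set*
$$Y_d:=aZ_d-b\sum_{j=0}^{d-1}Z_j-\log L_{k+d}.$$
*There is $\theta>0$ such that $\mathbb E_1[e^{\theta Y_d}]\le1$ for all $d\ge0$.*

*Proof.* Suppose that a random variable $V$ satisfies $\mathbb E[e^V]<\infty$ and $\mathbb E[V]\in[-\infty,0)$. As $\theta$ decreases from $1$ to $0$, the quotient $(e^{\theta V}-1)/\theta$ decreases from $e^V-1$ to $V$. By monotone convergence, $\mathbb E[e^{\theta V}]\le1$ for all small $\theta>0$.

This applies to $X:=-b-\log R$ and, by (1), to $Y_0=a-\log L_k$. Fix $\theta>0$ with $\mathbb E_1[e^{\theta X}]\le 1$ and $\mathbb E_1[e^{\theta Y_0}]\le1$.

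Since $Z_0=1$ and $Z_{j+1}=\sum_{i=1}^KZ_j^{(i)}$, Lemma 1 gives
$$Y_{d+1}\ \le\ X+\sum_{i=1}^KY_d^{(i)} .$$
Given $(K,N,N')$, the variable $X$ is fixed and the $Y_d^{(i)}$ are independent copies of $Y_d$. Hence $\mathbb E_1[e^{\theta Y_d}]\le1$ implies
$$\mathbb E_1\big[e^{\theta Y_{d+1}}\big]\ \le\ \mathbb E_1\Big[e^{\theta X}\,\big(\mathbb E_1[e^{\theta Y_d}]\big)^K\Big]\ \le\ \mathbb E_1\big[e^{\theta X}\big]\ \le\ 1,$$
and induction concludes. □

**Corollary 1.** *If $\mu>1$ and $k,a,b$ are as in Proposition 1, then $\mathbb P_1$-almost surely*
$$\Lambda\ \ge\ \mu^{-k}\Big(a-\frac b{\mu-1}\Big)\,w .$$

*Proof.* Markov's inequality gives $\mathbb P_1(Y_d\ge d)\le e^{-\theta d}$. By Borel–Cantelli, almost surely $Y_d<d$ for all large $d$. Dividing by $\mu^d$, this reads
$$\mu^{-d}\log L_{k+d}\ >\ a\,w_d-b\sum_{i=1}^{d}\mu^{-i}w_{d-i}-d\mu^{-d}.$$
The sequence $(w_d)$ converges and is therefore bounded, so the sum tends to $w\sum_{i\ge1}\mu^{-i}=w/(\mu-1)$. The lower limit of the left side is $\mu^k\Lambda$. □

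### B. Proof of Theorem 1

We follow the cycle $(iv)\Rightarrow(ii)\Rightarrow(i)\Rightarrow(iii)\Rightarrow(iv)$.

*Proof of $(iv)\Rightarrow(ii)$.* Take $a_d=d$. By (1) and Markov's inequality, $\mathbb P_0(L_d>d)\le1/d$. Since $\mu>1$, on the event $\{\Lambda>0\}$ we have $L_d>d$ for all large $d$. Fatou's lemma gives
$$\liminf_d\mathbb P_1(L_d>d)\ \ge\ \mathbb P_1(\Lambda>0)\ \ge\ 1-q\ >\ 0. \qquad\square$$

*Proof of $(ii)\Rightarrow(i)$.* Take $\mathcal T_d=\mathbb 1_{L_d>a_d}$. □

*Proof of $(i)\Rightarrow(iii)$.* Let $\alpha_d:=\mathbb P_0(\mathcal T_d=1)$ and $\beta_d:=\mathbb P_1(\mathcal T_d=1)$ for a one-sided test. By data processing,
$$\mathrm{KL}_d\ \ge\ \beta_d\log\frac{\beta_d}{\alpha_d}+(1-\beta_d)\log\frac{1-\beta_d}{1-\alpha_d}\ \ge\ \beta_d\log\frac1{\alpha_d}-\log2\ \longrightarrow\ \infty .$$

To see that $\mu>1$, fix a finite tree $\tau$ and let $p:=\mathbb P_1(\tau^*=\tau)>0$. Conditioning on $\tau^*=\tau$ multiplies any probability by at most $1/p$. By (P2), the conditional law of $(t_d,t'_d)$ is the product of its two marginals, and is therefore at most $p^{-2}\,\mathbb P_{0,d}$. Hence
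$$\mathbb P_1(\mathcal T_d=1\mid\tau^*=\tau)\ \le\ \alpha_d/p^2\ \longrightarrow\ 0 .$$
If $\mu\le1$, then $\tau^*$ is almost surely one of the countably many finite trees. Dominated convergence then gives $\beta_d\to0$, a contradiction. □

The last implication uses a classical property of $w$, whose proof we include.

**Lemma 2.** *If $\mu>1$, then $\mathbb E_1[w]=1$ and $\mathbb P_1(w>0)=1-q$.*

*Proof.* The quantities $\mathbb E_1[(w_{d+1}-w_d)^2]=\mu^{-d-1}$ are summable, so $w_d\to w$ in $L^2$ and $\mathbb E_1[w]=1$. Since $w=\mu^{-1}\sum_{i=1}^Kw^{(i)}$, the number $\mathbb P_1(w=0)$ is a fixed point of $x\mapsto e^{\mu(x-1)}$. It is not $1$, so it equals $q$. □

*Proof of $(iii)\Rightarrow(iv)$.* Set $b:=h+1$ and $a:=1+b/(\mu-1)$, and let $k$ be the first depth with $\mathrm{KL}_k>a$. Corollary 1 gives $\Lambda\ge\mu^{-k}w$ almost surely. By Lemma 2, (iv) holds with $C=\mu^{-k}$. □

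This completes the proof of Theorem 1.

*Remark 1 (Versions of (iv) without $w$).* To deduce (ii) we only needed $\mu>1$ and $\mathbb P_1(\Lambda>0)>0$. The following two consequences of (iv) are therefore equivalent to it:

- $\mu>1$ and $\mathbb P_1(\Lambda>0)\ge1-q$. This is the form used in [2].
- $\mu>1$ and, for every $\varepsilon>0$, there is a constant $C_\varepsilon>0$ with $\mathbb P_1(\Lambda\ge C_\varepsilon)\ge1-q-\varepsilon$.

Condition (iv) as printed in [1] is the second version with $\varepsilon=0$.

## IV. The exact growth rate

This section is not needed for Theorem 1. It shows that Corollary 1 becomes sharp as $k\to\infty$, and that the factor $w$ cannot be dropped.

**Theorem 2.** *Let $\mu>1$. Then $\kappa:=\lim_d\mu^{-d}\,\mathrm{KL}_d$ exists and is finite, and*
$$\Lambda=\kappa w\qquad\mathbb P_1\text{-almost surely.}$$
*Moreover, $\mathbb P_1(\Lambda\ge C)<1-q$ for every constant $C>0$.*

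*Proof.* By (P2), $\mathrm{KL}_d$ is the mutual information of $t_d$ and $t'_d$, which are independent given $\tau^*_d$. By data processing, it is at most the entropy $H(\tau^*_d)$. Let $\eta<\infty$ be the entropy of $\mathrm{Poi}(\mu)$. Revealing the offspring numbers of $\tau^*$ one generation at a time, the chain rule gives
$$\mathrm{KL}_d\ \le\ H(\tau^*_d)\ \le\ \eta\sum_{j=0}^{d-1}\mathbb E_1[Z_j]\ \le\ \frac{\eta\,\mu^d}{\mu-1}.$$
Thus $\kappa:=\limsup_d\mu^{-d}\mathrm{KL}_d$ is finite.

Apply Corollary 1 for every $k$, with $a=\mathrm{KL}_k-1$ and $b=h+1$. Taking the upper limit in $k$ yields $\Lambda\ge\kappa w$ almost surely.

Conversely, $0\le\log(1+L_d)\le\log L_d+1/L_d$. By Fatou's lemma, (1) and Lemma 2,
$$\mathbb E_1[\Lambda]\ \le\ \liminf_d\mu^{-d}\,\mathbb E_1[\log(1+L_d)]\ \le\ \liminf_d\mu^{-d}\mathrm{KL}_d\ \le\ \kappa\ =\ \mathbb E_1[\kappa w].$$
Since $\Lambda\ge\kappa w$, equality holds throughout. So $\mu^{-d}\mathrm{KL}_d\to\kappa$ and $\Lambda=\kappa w$ almost surely.

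Finally, fix $C>0$. Choose $y$ with $\mathbb P_1(0<w\le y)>0$, and then $n$ with $\kappa\mu^{-n}y<C$. The event $\{Z_n=1\}$ has positive probability, and the law of $w$ given this event is the unconditional law of $\mu^{-n}w$. Hence $\mathbb P_1(w>0,\ \kappa w<C)>0$, and
$$\mathbb P_1(\Lambda\ge C)=\mathbb P_1(\kappa w\ge C)<\mathbb P_1(w>0)=1-q. \qquad\square$$

In particular, when the conditions of Theorem 1 hold, the largest admissible constant in (iv) is $C=\kappa$.

*Remark 2 (A counterexample to the printed statement).* Take $\lambda=2$ and $s=s'=0.99$. Then $\mu=1.9602$, $\nu=\nu'=0.0198$, and
$$h=\mu(\log2-1)+2\nu\log100<-0.41 .$$
Since $\mathrm{KL}_0=0$, Corollary 1 applies with $k=0$, $a=-0.1$ and $b=-0.4$, and gives $\Lambda\ge0.3\,w$. By Theorem 1, conditions (i)–(iii) hold. By Theorem 2, the printed condition (iv) of [1] fails. Testability for small degree and high correlation was already known [2], [3]; the example only serves to keep the refutation self-contained.

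*Remark 3 (Graph alignment).* The thresholds $\beta$ used for the algorithm MPAlign in [1, Theorem 2] satisfy $\log\beta=o(\mu^d)$. For any such thresholds, the corrected condition (iv) and Fatou's lemma give $\liminf\mathbb P_1(L_d>\beta)\ge1-q$. This is the same power guarantee that the printed condition would give.

## V. Conclusion and outlook

The conditions for one-sided testability follow from one inequality at the root, an induction on an exponential moment, and the conditional independence of the two trees. The same bound identifies the lower limit of $\mu^{-d}\log L_d$ as $\kappa w$. For $\mu>1$, testing is therefore possible exactly when $\kappa(\lambda,s,s')>0$. We have not addressed how to determine this region explicitly at fixed $\lambda$, nor whether $\mu^{-d}\log L_d$ converges almost surely.

## References

[1] Maier, Jakob, and Massoulié, Laurent, "Asymmetric tree correlation testing for graph alignment," IEEE Information Theory Workshop (2023), hal-04435165.

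[2] Ganassali, Luca, Lelarge, Marc, and Massoulié, Laurent, "Correlation detection in trees for planted graph alignment," Annals of Applied Probability, vol. 34, no. 3 (2024), pp. 2799–2843, arXiv:2107.07623.

[3] Ganassali, Luca, and Massoulié, Laurent, "From tree matching to sparse graph alignment," Conference on Learning Theory (2020), pp. 1633–1665.

[4] Piccioli, Giovanni, Semerjian, Guilhem, Sicuro, Gabriele, and Zdeborová, Lenka, "Aligning random graphs with a sub-tree similarity message-passing algorithm," arXiv:2112.13079.

[5] Ganassali, Luca, Massoulié, Laurent, and Semerjian, Guilhem, "Statistical limits of correlation detection in trees," Annals of Applied Probability, vol. 34, no. 4 (2024), pp. 3701–3734. Numbering as in arXiv:2209.13723.

[6] Maier, Jakob, and Massoulié, Laurent, "Asymmetric graph alignment and the phase transition for asymmetric tree correlation testing," arXiv:2504.02299 (2025).

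[7] Wang, Ziao, and Ying, Lei, "Diffusion-network alignment: An efficient algorithm and explicit probability bounds," arXiv:2606.12879 (2026).

[8] Cheng, Jiale, Wang, Ziao, and Ying, Lei, "Near-quadratic error-free graph matching above Otter's threshold via approximate local tree correlation testing," arXiv:2611.02281 (2026).

[9] Chernoff, Herman, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," Annals of Mathematical Statistics, vol. 23, no. 4 (1952), pp. 493–507.

[10] Athreya, Krishna B., and Ney, Peter E., *Branching Processes*, Springer (1972).

[11] Cover, Thomas M., and Thomas, Joy A., *Elements of Information Theory*, 2nd ed., Wiley (2006).
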